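\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algpseudocode,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Solve}{\textnormal{\textbf{Solve}}}
\newcommand{\Sum}{\textnormal{\textbf{Sum}}}
\newcommand{\mypar}[1]{\smallskip\noindent\textbf{#1: }}

\begin{document}
\title{Communication-Avoiding Triangular Solves\\ from a Single Recursive Routine}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the asymptotic latency, bandwidth, and flop bounds of Wicky, Solomonik, and Hoefler for solving an $n\times n$ triangular system with $k$ right hand sides (TRSM) on $p$ processors.
Their solver rests on separate parallel algorithms for matrix multiplication, triangular inversion, and block-diagonal inversion.
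Ours inverts its diagonal blocks by calling itself, and its analysis consists of one routing argument and one geometric series.
We keep their cost model, their cyclic layout, and their requirement that blocks be large enough to spread over the processors, and we take $p$ to be a power of four.
Their bounds are recovered for $n/k=\Oh(p^{3/2})$, the whole range in which their tuned algorithm is defined.
For larger ratios we prove a different latency bound, and we show that in this layout no data-independent arithmetic algorithm meets their formula for all ratios.
\end{abstract}

\section{Introduction}
\label{sec:intro}
The triangular solve with multiple right hand sides (TRSM) is a basic step in computing and applying dense matrix factorizations.
Given a nonsingular lower triangular $L\in\mathbb{R}^{n\times n}$ and a matrix $B\in\mathbb{R}^{n\times k}$, it asks for the solution of
\[L\cdot X=B.\]
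Wicky, Solomonik, and Hoefler~\cite{wsh} shorten the dependency chain of forward substitution by inverting diagonal blocks of $L$ in advance.
Their main result is that $p$ processors can then solve the system with the asymptotic flop and bandwidth costs of a matrix product of the same shape, and with few messages.
For example, when $k\le n\le 4k\sqrt p$, the costs are $\Oh(n^2k/p)$ flops, $\Oh((n^2k/p)^{2/3})$ words, and $\Oh(\log^2p+\sqrt{n/k}\log p)$ messages.

The proof in~\cite{wsh} passes through four parallel algorithms and the changes of layout between them.
We observe that the last of the four can do the work of the other three.
Inverting a block is a TRSM with $B=I$.
On a cubic processor grid, the solver can treat it by cutting the block in four and giving the four diagonal parts to cubes of half the side length.
The matrix order falls by a factor of four and the grid side by a factor of two, so the local matrices halve in order and their costs form a geometric series.
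It remains to move diagonal blocks to their cubes, and one short lemma does this at every level.

The result is Theorem~\ref{thm:main}, which covers the one-, two-, and three-dimensional regimes of~\cite{wsh}.
We take $p$ to be a power of four and retain the conditions of~\cite{wsh} on the block size, which always hold if $n\ge p^{3/2}$.
The tuned algorithm of~\cite{wsh} needs a processor for each diagonal block, which confines it to $n/k=\Oh(p^{3/2})$.
We obtain its bounds throughout this range, and a different latency bound beyond it.
The appendix, on which the theorem does not depend, shows that some such change is unavoidable for data-independent algorithms in the given layout.

\section{Preliminaries}
\subsection{Execution Time Model}
As in~\cite{wsh}, an algorithm is charged
\[T=\alpha\cdot S+\beta\cdot W+\gamma\cdot F,\]
where $S$, $W$, and $F$ count messages, words, and flops along the critical path.
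Any two processors may communicate, each handles one outgoing and one incoming message at a time, and memory is unlimited.
The costs of successive phases add, while concurrent tasks on disjoint sets of processors cost their maximum.
Arithmetic is exact, and we do not track constant factors.

\subsection{Notation}
The processors form a $q\times q\times c$ grid $\Pi$, where $q$ and $c$ are powers of two and $p=q^2c$.
(These are $p_1$ and $p_2$ in~\cite{wsh}.)
Indices start at zero, and $\circ$ marks a free coordinate, so $\Pi(x,\circ,z)$ is a line of $q$ processors.
A \emph{cube} is a grid with three equal sides.
We let $\mathbf{1}_c$ be $1$ if $c>1$ and $0$ otherwise.

The \emph{piece} $L[x,y]$ consists of the entries of $L$ with row index $\equiv x$ and column index $\equiv y$ modulo $q$.
For right hand sides and solutions, the piece $B[x,z]$ has the rows $\equiv x \pmod q$ and the columns $\equiv z \pmod c$.
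In the \emph{standard layout},
\[\Pi(x,y,0)\text{ holds }L[x,y]\qquad\text{and}\qquad\Pi(x,0,z)\text{ holds }B[x,z].\]
This is the layout of the solver in~\cite{wsh}, up to a renumbering of the right hand sides.

Given $r$, we cut the row indices into $r$ consecutive intervals of length at most $\lceil n/r\rceil$, obtaining blocks $L_{ij}$, $B_i$, and $X_i$.
Blocks and their inverses keep the indices of the full matrix, so the notation for pieces applies to them.
Blocks and pieces may be empty.

\subsection{Previous Work}
\subsubsection{Collective Communication}
The only results we import are the standard costs of collectives~\cite{chan,thakur}.
Among $m$ processors, a broadcast or reduction of $w$ words, or a gather or scatter of $w$ words in total, takes $\Oh(\log m)$ messages and $\Oh(w)$ words.
A reduction also takes $\Oh(w)$ flops, and all of these operations are free if $m=1$.
As in~\cite{wsh}, these costs disregard the rounding of message lengths to whole words.

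\subsubsection{Triangular Solves and Inversion}
Inverting a triangular matrix through concurrent recursive inversions of its diagonal blocks is classical~\cite{borodin}.
Block-recursive factorizations have been analyzed by Tiskin~\cite{tiskin} in the bulk-synchronous model, and by Hutter and Solomonik~\cite{hutter} for cyclic layouts on cubic grids.
Partial inverses were used to speed up sparse substitution in~\cite{alvarado,raghavan}.
Their numerical stability is a separate question~\cite{higham}, which we do not address.

The closest work is~\cite{wsh} itself, and we know of no other proof of its bounds.
We take from it the plan of inverting diagonal blocks on disjoint subgrids, the block substitution on a three-dimensional grid (written here in left-looking form), and the asymptotic choice of parameters.
Our contribution is the self-call and the redistribution that supports it.
Tang~\cite{tang} has questioned the analysis of the inversion-free algorithm that serves as a baseline in~\cite{wsh}; that algorithm plays no role here.

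\section{Redistribution of Diagonal Blocks}
\label{sec:route}
We want to give each of $r$ diagonal blocks its own cube of side $s$.
Call a pair $(r,s)$ of powers of two \emph{admissible} for a $q\times q\times c$ grid if
\begin{equation}\label{eq:adm}
r,s\ge1,\qquad rs^2\le q^2,\qquad rs^3\le q^2c.
\end{equation}
Thus the faces of the cubes fit into the face that holds $L$, and the cubes fit into the grid.

\begin{lemma}\label{lem:route}
Let $(r,s)$ be admissible, and consider $r$ diagonal blocks $L_{ii}$ in the standard layout whose pieces have at most $h$ rows and columns.
There are disjoint cubes $\Pi_0,\dots,\Pi_{r-1}$ of side $s$ such that all the $L_{ii}$ can be brought into the standard layout on their cubes $\Pi_i$ with $\Oh(r+\log q)$ messages and $\Oh((qh/s)^2)$ words.
The reverse movement has the same cost.
\end{lemma}
\begin{IEEEproof}
Fix $0\le u,v<s$.
Processor $\Pi_i(u,v,0)$ must receive the pieces $L_{ii}[x,y]$ with $x\equiv u$ and $y\equiv v$ modulo $s$.
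For every $i$, these lie on the same group of $t=(q/s)^2$ processors.
Different pairs $(u,v)$ have disjoint groups, which work concurrently.

By~\eqref{eq:adm}, $r$ divides $t$, so we can arrange the group as an array with $r$ columns.
In round $d=1,\dots,r-1$, each processor in column $j$ sends its piece of block $i=(j+d)\bmod r$ along its row to column $i$.
Afterwards column $i$ holds all $t$ required pieces of $L_{ii}$.
It gathers them on one of its members, which we name $\Pi_i(u,v,0)$.
The two phases take $\Oh(r+\log t)$ messages and $\Oh(rh^2+th^2)=\Oh(th^2)$ words.

We have named $rs^2$ distinct processors.
Since $rs^3\le q^2c$, the other positions of the cubes can be filled arbitrarily with unnamed ones.
Reversing all messages gives the reverse movement.
\end{IEEEproof}

\section{Triangular Solver}
\label{sec:algo}
With $D_i=L_{ii}^{-1}$, block forward substitution reads
\begin{equation}\label{eq:subst}
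Y_i=B_i-\sum_{j<i}L_{ij}X_j,\qquad X_i=D_iY_i .
\end{equation}
Both equations use the same communication step, $V=\Sum(P)$, to which every processor $\Pi(x,y,z)$ contributes a local matrix $P$.
First, each line $\Pi(x,\circ,z)$ reduces its contributions onto $\Pi(x,x,z)$, and the sum defines $V[x,z]$.
Then $\Pi(x,x,z)$ broadcasts this piece along $\Pi(\circ,x,z)$.
Afterwards every $\Pi(x,y,z)$ holds $V[y,z]$.

\medskip
\noindent\begin{minipage}{\columnwidth}
\rule{\columnwidth}{.5pt}\\
$X=\Solve(L,B,\Pi,r,s)$\\[-1.2ex]
\rule{\columnwidth}{.5pt}
\begin{algorithmic}[1]
\Require $L$ and $B$ are in the standard layout on the $q\times q\times c$ grid $\Pi$. If $q>1$, then $(r,s)$ is admissible.
\State \textbf{if} $q=1$ \textbf{then} broadcast $L$, solve for the local columns by substitution, and \textbf{return} \label{li:base}
\State Move each $L_{ii}$ to its cube $\Pi_i$ by Lemma~\ref{lem:route} \label{li:out}
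\State For all $i$ in parallel, $D_i=\Solve(L_{ii},I,\Pi_i,4,s/2)$ \label{li:rec}
\State Each $\Pi_i(u,0,v)$ sends its piece of $D_i$ to $\Pi_i(u,v,0)$; then line~\ref{li:out} is run backwards on the $D_i$ \label{li:back}
\State Each $\Pi(x,y,0)$ broadcasts $L[x,y]$ and all $D_i[x,y]$ along $\Pi(x,y,\circ)$ \label{li:bcast}
\For{$i=0,\dots,r-1$} \label{li:for}
\State $Y_i=\Sum\big(\delta_{y,0}\,B_i[x,z]-\sum_{j<i}L_{ij}[x,y]\cdot X_j[y,z]\big)$ \label{li:upd}
\State $X_i=\Sum\big(D_i[x,y]\cdot Y_i[y,z]\big)$ \label{li:sol}
\EndFor
\State Each $\Pi(x,x,z)$ sends $X[x,z]$ to $\Pi(x,0,z)$ \label{li:end}
\Ensure $X=L^{-1}B$, in the layout of $B$.
\end{algorithmic}
\vspace{-1.2ex}\rule{\columnwidth}{.5pt}
\end{minipage}
\medskip

Here $\delta_{y,0}$ is the Kronecker delta, and the identity matrix in line~\ref{li:rec} is generated in place.

\mypar{Correctness}
The pair $(4,s/2)$ is admissible for a cube of side $s\ge2$, so the calls in line~\ref{li:rec} meet the precondition.
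From these calls on, the side of the cube halves at each level until line~\ref{li:base} applies.
By induction, line~\ref{li:rec} leaves the piece $(u,v)$ of $D_i=L_{ii}^{-1}$, taken modulo $s$, on $\Pi_i(u,0,v)$.
Hence after lines~\ref{li:back} and~\ref{li:bcast}, every $\Pi(x,y,z)$ holds $L[x,y]$ and all $D_i[x,y]$.
It receives $X_j[y,z]$ and $Y_i[y,z]$ from the preceding calls to $\Sum$, so all products in the loop are local.
Since $\sum_yA[x,y]\,V[y,z]=(AV)[x,z]$ for conforming blocks $A$ and $V$, lines~\ref{li:upd} and~\ref{li:sol} compute exactly~\eqref{eq:subst}.

\section{Cost Analysis of the Solver}
\label{sec:cost}
\subsection{Inversion Cost}
\begin{lemma}\label{lem:inv}
For a block of order $m$ on a cube of side $s$, the call in line~\ref{li:rec} costs
\[S=\Oh(\log^2s),\qquad W=\Oh\big((m/s)^2+\log s\big),\qquad F=\Oh\big((m/s)^3+\log s\big).\]
\end{lemma}
\begin{IEEEproof}
The calls at depth $d=0,\dots,\log_2 s$ run on disjoint cubes of side $s/2^d$, with matrices of order at most $\lceil m/4^d\rceil$.
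Their pieces therefore have at most $\ell_d=\lceil 2^{-d}m/s\rceil$ rows and columns.
Each call has four blocks, so outside line~\ref{li:rec} a processor takes part in only $\Oh(1)$ transfers, collectives, and local matrix operations, each on $\Oh(1)$ pieces.
Depth $d$ thus costs $\Oh(\log s)$ messages, $\Oh(\ell_d^2)$ words, and $\Oh(\ell_d^3)$ flops.
Summing over $d$ gives the claim, with the additive $\log s$ coming from the ceilings.
\end{IEEEproof}

\subsection{Total Cost}
Consider a top-level call with $q>1$, and put
\[n_0=\frac nr,\qquad b=\frac{n}{rs}.\]
These are the order of a diagonal block and the order of its pieces on a cube.
We assume that
\begin{equation}\label{eq:size}
n_0=\Omega(q)\qquad\text{and}\qquad n\,n_0=\Omega(p).
\end{equation}
Both conditions are present in~\cite[Sections VI and VII]{wsh}, where blocks have local order $n_0/q$ and $n_0^2\ge pn_0/n$ is required.
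We also use $k=\Omega(c)$, which will follow from our choice of grid.

A piece of a block now has $h=\Oh(n_0/q)$ rows, and a piece of $B$ has $g=\Oh(k/c)$ columns.
The redistribution in Lemma~\ref{lem:route} therefore costs $\Oh(b^2)$ words, as does the extra message in line~\ref{li:back}.
By~\eqref{eq:adm} and~\eqref{eq:size}, $b^2=nn_0/(rs^2)=\Omega(s)$, which absorbs the additive terms in Lemma~\ref{lem:inv}.
One iteration of the loop has four collectives on $\Oh(hg)$ words and at most $r$ local products of $\Oh(h^2g)$ flops.
Up to constant factors, we obtain the following costs.

\begin{center}
\begin{tabular}{l|ccc}
 & $S$ & $W$ & $F$\\\midrule
Lines~\ref{li:out} and~\ref{li:back} & $r+\log p$ & $b^2$ & $0$\\
Line~\ref{li:rec} & $\log^2p$ & $b^2$ & $b^3$\\
Line~\ref{li:bcast} & $\log p$ & $(n/q)^2\,\mathbf{1}_c$ & $0$\\
Lines~\ref{li:for}--\ref{li:end} & $r\log p$ & $nk/(qc)$ & $n^2k/p$
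\end{tabular}
\end{center}
Their sum is
\begin{equation}\label{eq:total}
S=\Oh\big(\log^2p+r\log p\big),\qquad
W=\Oh\Big(b^2+\frac{n^2}{q^2}\mathbf{1}_c+\frac{nk}{qc}\Big),\qquad
F=\Oh\Big(b^3+\frac{n^2k}{p}\Big).
\end{equation}

\section{Parameter Tuning}
\label{sec:tuning}
Let $p\ge4$ be a power of four.
(Any larger machine contains such a set of at least a quarter of its processors.)
With $\rho=n/(4k)$, we evaluate the entries of the following table, then round $q$ up and $r,s$ down to powers of two, and set $c=p/q^2$.

\begin{center}
\begin{tabular}{cl|ccc}
Case & Range & $q$ & $r$ & $s$\\\midrule
(a) & $\rho<1/p$ & $1$ & $1$ & $1$\\
(b) & $1/p\le\rho\le\sqrt p$ & $(p\rho)^{1/3}$ & $\max(1,\sqrt\rho)$ & $q/r$\\
(c) & $\sqrt p<\rho\le p^{3/2}$ & $\sqrt p$ & $\rho^{3/4}p^{-1/8}$ & $\rho^{-1/4}p^{3/8}$\\
(d) & $\rho>p^{3/2}$ & $\sqrt p$ & $\rho/\sqrt p$ & $1$
\end{tabular}
\end{center}

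\begin{theorem}\label{thm:main}
Let $p\ge4$ be a power of four, choose $q,c,r$ as above, and assume the size conditions~\eqref{eq:size}, which hold in particular if $n\ge p^{3/2}$.
Given a nonsingular lower triangular $L$ and a matrix $B$ in the standard layout, $X=L^{-1}B$ can be computed in the layout of $B$ with $F=\Oh(n^2k/p)$ and
\begin{align*}
&\text{(a)} & S&=\Oh(\log p), & W&=\Oh(n^2),\\
&\text{(b)} & S&=\Oh\big(\log^2p+\max(1,\sqrt{n/k})\log p\big), & W&=\Oh\big((n^2k/p)^{2/3}\big),\\
&\text{(c)} & S&=\Oh\big(\log^2p+(n/k)^{3/4}p^{-1/8}\log p\big), & W&=\Oh\big(nk/\sqrt p\big),\\
&\text{(d)} & S&=\Oh\big((n/k)\,p^{-1/2}\log p\big), & W&=\Oh\big(nk/\sqrt p\big)
\end{align*}
in the respective cases.
\end{theorem}
\begin{IEEEproof}
All tabulated parameters are at least $1$, and $q\le\sqrt p$.
Rounding preserves these inequalities and~\eqref{eq:adm}, leaves $q$ unchanged outside case (b), and changes each parameter by at most a factor of two.
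We may therefore calculate with the unrounded values.

\mypar{(a) One large dimension}
Only line~\ref{li:base} is executed.
It broadcasts $\Oh(n^2)$ words.
As $k>np/4$, each processor then solves for $\Oh(k/p)$ columns.

\mypar{(b) Three large dimensions}
The pair $(r,s)$ is admissible, since $rs^2=q^2/r$ and $rs^3=p\rho/r^2\le p$.
We have $k/c=n/(4q)=\Omega(1)$ and $b=n/q$.
Hence all three bandwidth terms in~\eqref{eq:total} are $\Oh(b^2)$, and $b^3=n^3/(p\rho)=4n^2k/p$.

\mypar{(c) Two large dimensions}
Here $c=1$ and $rs^2\le rs^3=p=q^2$, so $(r,s)$ is admissible.
The bounds follow from~\eqref{eq:total}, because
\[b^2=\frac{n^2}{\rho\sqrt p}=\frac{4nk}{\sqrt p},\qquad
b^3=\frac{4n^2k}{p}\Big(\frac{\sqrt p}{\rho}\Big)^{1/2}\le\frac{4n^2k}{p}.\]

\mypar{(d) More blocks than processors}
Now $c=1$, $p$ divides $r$, and $n_0=\Theta(k\sqrt p)$.
We execute lines~\ref{li:out}--\ref{li:back} on $p$ blocks at a time, with the admissible pair $(p,1)$.
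Each of the $r/p$ batches takes $\Oh(p)$ messages, $\Oh(n_0^2)$ words, and $\Oh(n_0^3)$ flops.
The totals are $\Oh(r)$ messages, $\Oh(nn_0/p)=\Oh(nk/\sqrt p)$ words, and $\Oh(nk^2)$ flops, which is $\Oh(n^2k/p)$ since $k\le n/p$.
The costs of the remaining lines are unchanged.
\end{IEEEproof}

Cases (a)--(c) give the three bounds of~\cite[Section VIII]{wsh}, with $\log p$ in place of $\log^2p$ in (a).
There, the bound (c) is displayed for all $n>4k\sqrt p$.
However, each block is inverted on its own subgrid of
\[pn_0/n=\Theta\big((p^{3/2}k/n)^{3/4}\big)\]
processors, and such a subgrid exists only if $n/k=\Oh(p^{3/2})$.
Since (c) and (d) agree when $n/k=\Theta(p^{3/2})$, Theorem~\ref{thm:main} covers this entire range.

\section{Conclusion}
\begin{center}
\begin{tabular}{l|ll}
Task & Wicky, Solomonik, and Hoefler & This paper\\\toprule
Multiplication & MM, with a 4D grid and three transposes & no separate algorithm\\\midrule
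Inversion & RecTriInv, with its own redistribution & the self-call in line~\ref{li:rec}\\\midrule
Moving diagonal blocks & Diagonal-Inverter, with three auxiliary grids & Lemma~\ref{lem:route}\\\midrule
Substitution & It-Inv-TRSM & lines~\ref{li:bcast}--\ref{li:end}
\end{tabular}
\end{center}
The table compares the ingredients of the two proofs.
A block substitution routine with inverted diagonal blocks is already a communication-efficient triangular inverter, so it can supply its own inverses.
The bandwidth and flop costs of doing so depend on the single quantity $b=n/(rs)$.
Tuning amounts to taking just enough blocks for $b^2$ and $b^3$ to fit within the costs of the substitution.

\appendix[The Range of the Two-Dimensional Bound]
For $p=4$ and $k=1$, extending (c) to all $n$ would give $S=\Oh(n^{3/4})$ with $W=\Oh(n)$.
The following proposition rules this out, and shows that for these $p$ and $k$ the latency in (d) is optimal at the stated bandwidth.
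The proof combines the differential method of Abelson~\cite{abelson} (see also~\cite{luo}) with a round-by-round induction of the kind used for pointer chasing~\cite{nisan}.
Related tradeoffs for schedules of ordinary substitution appear in~\cite{sckd}.

\begin{proposition}
Consider the standard layout on a $2\times2\times1$ grid with $k=1$.
If a data-independent sequence of arithmetic operations and messages solves every nonsingular real lower triangular system of order $n$, then $(S+1)(W+n)=\Omega(n^2)$.
\end{proposition}
\begin{IEEEproof}
Set the entries of $B$ and the diagonal of $L$ to $1$, so the variables are the entries below the diagonal.
For $e\in\{0,1\}$, party $e$ consists of $\Pi(e,\circ,0)$ and holds the rows $L^e$ of parity $e$.
Let the parties finish by exchanging their halves of $X$.
They exchange $M\le4S+2$ messages, with at most $w=4W+n$ words in all.
Let $\mu_j(L)$ be the first $j$ of these in an order of execution; it is a rational map.
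Write $X_{<t}$ for the first $t$ entries of $X$.

Choose a matrix $L_*$ at which the differentials of all the maps $(\mu_j,L^e,X_{<t})$, including those with $t=0$, have maximal rank.
We work in a neighborhood where these ranks are constant.
A message depends only on its sender's rows and on earlier messages.
Hence the set where $\mu_j=\mu_j(L_*)$ is a product $R_j^0\times R_j^1$, and message $j+1$ changes only its sender's factor.
By the constant rank theorem, $R_j^e$ is a manifold near $L_*^e$.
Its tangent space $T_j^e$ there has codimension at most $w$ and contains $T_M^e$.

Let $d_j^e(t)$ be the rank of the differential of $X_{<t}$ at $L_*$, restricted to $T_j^e$.
A change $\Delta$ of $L$ changes $X$ by $-L^{-1}\Delta X$ to first order, and $L$ is triangular, so
\begin{equation}\label{eq:rank}
d_j^e(t)=\text{the rank of }\Delta\mapsto(\Delta X)_{<t}\text{ on }T_j^e .
\end{equation}
This number is the difference between the ranks of the differentials of $(\mu_j,L^{1-e},X_{<t})$ and $(\mu_j,L^{1-e})$.
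Thus~\eqref{eq:rank} also holds for every solution $X$ obtained by moving $L^{1-e}$ slightly within $R_j^{1-e}$, a move that leaves $T_j^e$ unchanged.

Put $m=\lceil16w/n\rceil$, and cut the rows into consecutive windows of length $4m$ and a remainder.
For a window $J$, let $V_J^e$ consist of the restrictions to $J$ of those $\Delta\in T_M^e$ that vanish on all earlier rows.
It is a subspace of the changes to party $e$'s rows in $J$, and for each $e$ the codimensions of these subspaces sum to at most $w$.
Call $J$ \emph{good} if both codimensions are at most $m^2$.
At most $2w/m^2\le n/(8m)$ windows are not good.

We claim that for a good window $J=[t,t')$,
\[d_j^{1-e}(t)\ge m\quad\Longrightarrow\quad d_j^e(t')\ge m.\]
Indeed, by the hypothesis, small moves within $R_j^{1-e}$ produce solutions $X^1,\dots,X^m$ whose prefixes of length $t$ are linearly independent.
Party $e$ has $2m$ rows in $J$, and their first $t$ entries are variables.
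The map that takes a change $\Delta$ of these rows to the corresponding entries of $\Delta X^1,\dots,\Delta X^m$ is therefore onto $\mathbb{R}^{2m^2}$.
On $V_J^e$ it has rank at least $m^2$, so one of its $m$ components has rank at least $m$.
Applying~\eqref{eq:rank} to that solution proves the claim.

Consequently, if $\max_ed_j^e\ge m$ at the start of a good window, then both $d_j^0$ and $d_j^1$ are at least $m$ at its end.
Message $j+1$ leaves one of the two unchanged, so $\max_ed_{j+1}^e\ge m$ there and at all later rows.
Varying the first column of $L$ shows that $d_0^e\ge m$ at the end of the first window.
But $d_M^e=0$, because $\mu_M$ and $L^{1-e}$ determine $X$.
So fewer than $M$ good windows follow the first window, and $M\ge n/(8m)-2$; this is trivial if there is no full window.
As $m\le17w/n$, we obtain $(M+2)w\ge n^2/136$.
\end{IEEEproof}

\end{document}
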